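# What Must Monday Know? Lower Bounds on the Depth of Sampling for Multistage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Pál, Ravi and Sinha approximate $k$-stage stochastic Steiner Tree, Facility Location and Vertex Cover within factors that depend only on $k$. Their algorithm samples a tree of possible futures that branches on $k-1$ levels. We ask whether a shallower sample would do, and allow unlimited time and unlimited width.

Consider algorithms that, like theirs, use sampled signals only to draw further samples. We show that dropping even one branching level forces a ratio of at least $\sqrt\sigma/(k+1)$ for all three problems, where $\sigma$ is the inflation per stage. For every fixed $d$, the best ratio with $d$ branching levels and total inflation $\Lambda$ lies between $\Omega(\Lambda^{1/(2d+2)})$ and $O(\Lambda^{1/(d+1)})$.

We then give the algorithm more: exact forecasts of the demand, forecasts of these forecasts, and so on up to order $d$. Over all sub-additive problems, the best ratio is then $\Lambda^{1/(d+1)}$ up to a factor $O(d)$. Vertex Cover with hyperedges of size $d+1$ needs ratio $\Lambda^{\Omega(1/d^2)}/(d+2)$. In contrast, if running time is ignored, exact forecasts of order $O(\log k\log\log\Lambda)$ give an $O(k)$-approximation for Steiner Tree.

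## 1 Introduction

A planner who builds a network over several days must weigh today's low prices against tomorrow's better information. A forecast of the final demand is not enough for this. She also needs to know how much tomorrow's forecast will tell her, and its value depends on what she will learn the day after. This paper studies how far this regress must be followed.

Take the $k$-stage Steiner tree problem. In each stage a random signal gives information about a set $S$ of terminals. We may then buy edges, at prices that rise from stage to stage. In the last stage $S$ is revealed and must be connected to the root.

Gupta, Pál, Ravi and Sinha [9] gave a $2k$-approximation for this problem, as part of a framework for sub-additive problems with suitable cost shares. At its core is the procedure Recur-Sample. It draws as many copies of the next signal as the next inflation factor, recurses on each, and returns the union of the demands it finds. They observe that this recursion takes time exponential in $k$, and ask whether a smaller collection of samples could serve.

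One obstacle is familiar. If prices grow by a total factor $\Lambda$, then events of probability about $1/\Lambda$ matter, and many samples are needed to see them. This says that the sample must be large. It does not say that the sample must be *recursive*, since enough independent sample paths also find rare events. Our lower bounds allow any number of samples, so they concern the recursion alone.

### 1.1 Informal Description of Results

There is an easy way to shorten the recursion to $d$ levels. Merge the stages into $d+1$ groups of similar price, and buy only at the end of each group. This loses a factor $\Lambda^{1/(d+1)}$. We ask whether one can do much better.

**Few Branchings.** Suppose that each path of the sampled tree branches at most $d$ times. The algorithm may choose the branching points adaptively, and differently on different paths. In Section 3 we show that the ratio is at least $\Lambda^{1/(2d+2)}/(d+3)$, even if only one element is for sale. So for all three problems of [9], merging stages gives the best exponent up to a factor of two. If prices double in each stage, a ratio polynomial in $k$ needs $\Omega(k/\log k)$ branching levels.

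**Forecasts of Low Order.** A more generous notion of depth lets a simulation branch from *every* point of a sample path, and counts only how deeply such simulations are nested. We model this by giving the algorithm exact forecasts of order $d$. In Section 4 we show that merging stages is still optimal, now with the exact exponent, for Group Steiner Tree on trees. We also show that, with doubling prices, Vertex Cover in hypergraphs needs order $\Omega(\sqrt{k/\log k})$ for a ratio polynomial in $k$.

**A Separation.** No such bound on the order holds for Steiner Tree. With doubling prices, exact forecasts of order $O(\log^2 k)$ give ratio $O(k)$ (Section 5). For this problem the two notions of depth are therefore far apart. This upper bound concerns information only, and we make no claim about its running time.

### 1.2 Related Work

Boosted sampling was introduced for two stages in [8] and extended to $k$ stages in [9]. Hayrapetyan, Swamy and Tardos [10] independently obtained ratio $O(k)$ for Steiner Tree. Swamy and Shmoys [13] solve multistage covering LPs by sampling, and Byrka and Srinivasan [4] round them with essentially no loss from the number of stages. These LP methods also sample trees that branch at every stage.

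Our forecasts are the prediction processes of Aldous [1], iterated as in the hierarchy of Hoover and Keisler [11]; see Bonnier, Liu and Oberhauser [3]. The closest earlier lower bound is due to Bartl, Beiglböck and Pammer [2]. They construct $N$-step processes that agree up to rank $N-2$ and have different optimal stopping values, so full depth is needed for *exact* optimization. We borrow from these works the device of hiding information in the time at which a random choice is announced. What we add are approximation gaps that grow polynomially with the inflation, with matching or nearly matching exponents in two of the three cases. Section 3 also uses the standard fact that random bits of fixed parity look independent when one of them is omitted.

On the positive side, Chen and Goldberg [5] approximate optimal stopping problems with costs in $[0,1]$ to additive error $1/(d+1)$ using $d$ nested expectations. Section 5 shares their view of stopping as a flow problem. It also uses the greedy selection of Mettu and Plaxton [12] and moat packing as in [7].

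## 2 Basic Model and Notation

We use the model of [9]. An instance has elements with costs $c_e$, and a universe of clients. A problem is *sub-additive* if the union of solutions for two client sets is a solution for their union.

There are $k$ stages. The *history* $h_t$ lists the signals seen up to stage $t$. Signals take finitely many values, $h_1$ is trivial, and $h_k$ determines the client set $S$. Buying $e$ in stage $t$ costs $\Lambda_tc_e$, where $1=\Lambda_1\le\dots\le\Lambda_k=\Lambda$. The inflation is *uniformly $\sigma$* if $\Lambda_t=\sigma^{t-1}$.

A *policy* chooses its purchases in stage $t$ as a function of $h_t$, and must end with a solution for $S$. We write $\mathsf{OPT}$ for the least expected cost of a policy. An algorithm may be randomized. It knows the instance and the prices, but learns about the signal process only as described below. Logarithms are to base 2.

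Besides the three problems of [9], we use two other sub-additive problems. In *Group Steiner Tree* [6], a client is a set of vertices, one of which must be connected to the root. In *Hypergraph Vertex Cover*, a client is a set of vertices, one of which must be bought.

### 2.1 Two measures of depth

**Definition 1 (Branching depth).** *In each stage, a* sampler *grows a finite tree rooted at the current history. In one step it picks any node before stage $k$ and adds a child, drawn independently from the conditional law of the next signal. Nodes of stage $k$* report *their client set, and the sampler sees nothing else of the signals. It has* branching depth $d$ *if every path from the root contains at most $d-1$ non-root nodes with more than one child.*

Independent sample paths have branching depth 1, and Recur-Sample has branching depth $k-1$. Some restriction on reading signals is needed: a sampler that recognized repeated signals could assemble the whole process from enough independent paths.

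**Definition 2 (Order).** *Put $f^r_k=S$ for all $r\ge0$. For $t<k$, let $f^0_t$ be a constant, and let $f^{r+1}_t$ be the conditional law of $(f^r_{t+1},\dots,f^r_k)$ given $h_t$. We call $f^r_t$ the* forecast of order $r$. *An algorithm has* order $d$ *if all that it learns in stage $t$ is $f^d_t$.*

Thus $f^1_t$ is the conditional law of $S$. By induction, $f^r_t$ is a function of $f^{r+1}_t$. Also, the conditional expectation of any function of the future forecasts of order $r$ is a function of $f^{r+1}_t$.

**Lemma 1.** *The law of what a sampler of branching depth $d$ sees in one stage is determined by the laws of the reports on fixed trees of branching depth $d$. These laws are determined by the forecast of order $d$ at the root.*

*Proof.* Fix the sampler's coins. A complete transcript specifies a tree and its reports. The probability of the transcript is the probability that this fixed tree produces these reports. This proves the first claim.

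For the second, use induction on $d$. The subtrees below the root are independent. Each is either a path, or a path leading to a first branching node $v$. The report on a path is empty or has the conditional law of $S$. In the other case, the law of the reports below $v$ is determined by the forecast of order $d-1$ at $v$. The law of that forecast is determined by the forecast of order $d$ at the root. ∎

So lower bounds for order $d$ also hold for branching depth $d$.

### 2.2 New Results on Depth and Approximation

In the first three theorems, $d\ge1$, there are $k=d+2$ stages, and the inflation is uniformly $\sigma$. Hence $\Lambda=\sigma^{d+1}$, and the algorithm has one level fewer than Recur-Sample.

**Theorem 1.** *Let $\sigma\ge2$. For Steiner Tree, Facility Location and Vertex Cover, every sampler of branching depth $d$ has ratio at least $\sqrt\sigma/(d+3)$.*

**Theorem 2.** *Let $\sigma\ge2$ be an integer. For Group Steiner Tree on trees, every algorithm of order $d$ has ratio at least $\sigma/(2d+2)$.*

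**Theorem 3.** *Let $\sigma=\rho^{2d}$ for an integer $\rho\ge2$. For Hypergraph Vertex Cover with hyperedges of size $d+1$, every algorithm of order $d$ has ratio at least $\rho/(d+2)$.*

The upper bounds hold for any number of stages and any prices. The first records what merging achieves.

**Proposition 1.** *If running time is ignored, every sub-additive problem has an algorithm of order $d$ with ratio $\Lambda^{1/(d+1)}$. Samplers of branching depth $d$ achieve ratio $4(d+1)\Lambda^{1/(d+1)}$ for Steiner Tree, and $2^{O(d)}\Lambda^{1/(d+1)}$ for Facility Location and Vertex Cover.*

**Theorem 4.** *Let $\Lambda\ge2$. If running time is ignored, Steiner Tree has an $O(k)$-approximation algorithm of order $1+(\lceil\log k\rceil+2)\lceil\log\log\Lambda\rceil$.*

**Corollary 1.** *With $k$ stages and inflation uniformly 2, the depth needed for a ratio polynomial in $k$ is as in Figure 1.*

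| Problem | Measure | Depth needed |
|---|---|---|
| Steiner Tree, Facility Location, Vertex Cover | branching depth | $\Omega(k/\log k)$ |
| Group Steiner Tree on trees | order | $\Omega(k/\log k)$ |
| Hypergraph Vertex Cover | order | $\Omega(\sqrt{k/\log k})$ |
| Steiner Tree | order | $O(\log^2k)$ |

**Fig. 1.** Depth needed for a ratio polynomial in $k$ when prices double in each stage

### 2.3 Three simple reductions

*Proof (of Proposition 1).* Put stage $t$ in the first group $i\in\{1,\dots,d+1\}$ with $\Lambda_t\le\Lambda^{i/(d+1)}$. Postponing each purchase to the last stage of its group raises its price by a factor of at most $\Lambda^{1/(d+1)}$. This leaves $m\le d+1$ purchase stages.

By backward induction, the forecast of order $m-i$ determines the optimal cost-to-go and an optimal purchase in the $i$-th of these stages, as functions of the elements already owned. This proves the first claim.

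For the second, round the prices up to powers of 2, which loses a factor 2 and makes the inflation factors integers. Then run the algorithm of [9] on the $m$ stages. Its trees branch only at the first $m-1$ of them. For integer inflation factors, its ratios for the three problems are $2m$, $3(2^m-1)$ and $\frac23(4^m-1)$. ∎

*Proof (of Corollary 1, from the theorems).* Take a hard instance with $\sigma=2^s$, where $s(d+1)\le k-1$. Move its stage $i$ to stage $s(i-1)+1$, and let the other stages carry no signal. The optimum does not increase.

An algorithm for the padded process gives one for the original, which makes all the purchases of an idle run at its start and so pays no more. The depth does not increase. Indeed, by induction on the order, the padded forecasts are functions of the original ones. Contracting the idle runs in a sampled tree adds no branching node to any path.

Thus Theorems 1, 2 and 3 give the lower bounds
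$$\frac{2^{\lfloor (k-1)/(d+1)\rfloor/2}}{d+3},\qquad \frac{2^{\lfloor (k-1)/(d+1)\rfloor}}{2d+2},\qquad \frac{2^{\lfloor (k-1)/(2d(d+1))\rfloor}}{d+2},$$
which are trivially true when the exponent is zero. These give the first three rows. The last row is Theorem 4. ∎

We call a signal process a *world*. Two of our lower bounds take the following form.

**Lemma 2.** *Suppose an element $u$ of cost 1 satisfies all clients. Suppose that $\mathsf{OPT}\le a$ in a* cheap *world, and that in a* costly *world every policy that does not buy $u$ in stage 1 pays at least $b$ in expectation. If an algorithm buys $u$ in stage 1 with the same probability in both worlds, then its ratio is at least $1/(a+1/b)$.*

*Proof.* Let $q$ be this probability and $R$ the ratio. The cheap world gives $q\le Ra$. In the costly world $\mathsf{OPT}\le1$, so $(1-q)b\le R$. Hence $1\le R(a+1/b)$. ∎

## 3 Sampling with Few Branchings

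We prove Theorem 1 with one element $u$ of cost 1, and one client who needs it. This is a special case of all three problems. Take a single edge at the root, a facility at distance zero from its client, or an edge with two interchangeable endpoints.

The client appears if several coins all succeed. Each coin is announced either early or late, and one early announcement is enough to make waiting cheap. To detect that a coin is announced early, a sampler must branch at that point. We arrange that the worlds differ only in the parity of the number of early coins. Figure 2 gives the process.

> 1. *(Coins.)* There are independent coins $0,1,\dots,d$. Coin 0 succeeds with probability $\eta=\sigma^{-1/2}$, and each of the others with probability $2/\sigma$. The client appears if and only if all succeed.
> 2. *(Timing bits.)* Independently, $(b_1,\dots,b_d)\in\{0,1\}^d$ is uniform subject to a parity. The sum is odd in the cheap world and even in the costly world.
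> 3. *(Signals.)* Coin 0 is announced in stage 2. For $j\ge1$, the bit $b_j$ is announced in stage $j+1$. Coin $j$ is announced in stage $j+1$ if $b_j=1$, and in stage $j+2$ otherwise.

**Fig. 2.** The parity process

### 3.1 The Analysis

We first compare the costs in the two worlds, and then show that a sampler cannot tell them apart.

**Lemma 3.** *In the cheap world $\mathsf{OPT}\le(d+1)/\sqrt\sigma$. In the costly world, every policy that does not buy $u$ in stage 1 pays at least $\sqrt\sigma/2$.*

*Proof.* In the cheap world, let $j$ be the first index with $b_j=1$. In stage $j+1$ the coins $0,\dots,j$ are known. Buy $u$ then if all of them succeeded. The index equals $j$ with probability $2^{-j}$ for $j<d$, and equals $d$ with probability $2^{1-d}$. Since
$$2^{-j}\cdot\eta(2/\sigma)^j\cdot\sigma^j=\eta,$$
the expected cost is $(d+1)\eta$.

In the costly world, consider the outcome in which all bits are 0 and all coins succeed. The policy must buy $u$ at one of the histories leading to this outcome. For $1\le j\le d$, the history in stage $j+1$ has probability at least $2^{-j}\eta(2/\sigma)^{j-1}$ and price $\sigma^j$. Buying there contributes at least $\eta\sigma/2$ to the expected cost. Buying in the last stage contributes $2^{1-d}\eta(2/\sigma)^d\sigma^{d+1}=2\eta\sigma$. ∎

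**Lemma 4.** *On every fixed tree of branching depth $d$, the reports have the same joint law in both worlds.*

*Proof.* Delete the nodes that lead to no report, so that all leaves have depth $d+1$. Call the nodes of depths $1,\dots,d$ *inner*. The reports can be generated in two steps.

First give each inner node a bit. The assignment is uniform among those in which every root-to-leaf path has the parity of the world.

Then toss the coins. Each node of depth 1 gets its own toss of coin 0. Let $v$ be an inner node of depth $j$. If its bit is 1, all children of $v$ share one toss of coin $j$. If its bit is 0, each child gets its own toss. A leaf reports the client if all tosses on its path succeed. If $v$ has only one child, its bit has no effect on this second step.

Each root-to-leaf path has $d$ inner nodes, and at most $d-1$ of them branch. Let $A$ be the set of inner nodes that have one child and have no such inner node above them. Every root-to-leaf path meets $A$ exactly once. So flipping the bits on $A$ is a bijection between the even and the odd assignments, and it preserves the conditional law of the reports. ∎

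*Proof (of Theorem 1).* By Lemmas 1 and 4, the first-stage purchase has the same law in both worlds. Apply Lemma 2 with $a=(d+1)/\sqrt\sigma$ and $b=\sqrt\sigma/2$. ∎

## 4 Forecasts of Low Order

The parity argument does not apply to nested simulation, which can examine all the bits along one path. We need processes in which each level of information can be decoded only after the next one. The following lemma states what is required.

**Lemma 5.** *Consider a family of worlds with random variables $Y_0,\dots,Y_{d-1}$. Suppose the following hold, with the same functions in all worlds.*

1. *$S$ is a function of $Y_0$, and $Y_r$ is a function of $Y_{r+1}$ for $r\le d-2$.*
2. *For $r\le d-2$ and $t<k$, the conditional law of $Y_r$ given $h_t$ is a function of $Y_{r+1}$.*

*If $Y_{d-1}$ has the same law in all worlds, then $f^d_1$ is the same in all worlds.*

*Proof.* We show by induction on $r\le d-1$ that every $f^r_t$ is a function of $Y_r$, the same in all worlds. For $r=0$, and for $t=k$, this follows from condition 1. For $t<k$, the forecast $f^{r+1}_t$ is then a fixed image of the conditional law of $Y_r$, and condition 2 applies. Finally, $f^d_1$ is a fixed image of the law of $Y_{d-1}$. ∎

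### 4.1 Group Steiner Tree

Let $n=\sigma^{d+1}$. The vertices of the tree are the words over $[n]$ of length at most $d+1$, and the root is the empty word. The edge into a word of length $i$ costs $\sigma^{1-i}$. There is one world for each $x\in[n]$, described in Figure 3.

> 1. *(Letters.)* Each word $w$ of length at most $d$ has a letter $z(w)\in[n]$. The letter of the root is $x$. All other letters are independent and uniform. A word $wa$ is *favored* if $a=z(w)$.
> 2. *(Signals.)* For $1\le|w|\le d$, the letter $z(w)$ is announced in stage $|w|+1$ if $w$ is favored, and in stage $|w|+2$ otherwise.
> 3. *(Demand.)* There is one client, the group of all favored leaves.

**Fig. 3.** The process for Group Steiner Tree

A policy that starts at $x$ learns each next step just in time. A policy that starts elsewhere must at some point guess, or buy one stage late.

*Proof (of Theorem 2).* Consider the path on which all non-root words are favored. Its $i$-th edge is known in stage $i$, when its price is 1. Hence $\mathsf{OPT}\le d+1$ in every world.

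Next we show that $f^d_1$ does not depend on $x$. Let $Z_i$ list the letters of the words of length $i$, and put $Y_r=(Z_{d-r},\dots,Z_d)$. For $2\le t<k$, the history $h_t$ consists of $Z_1,\dots,Z_{t-2}$ and of the entries of $Z_{t-1}$ at positions selected by $Z_{t-2}$. Let $r\le d-2$.

- If $t-1<d-r$, then $Y_r$ is uniform and independent of $h_t$.
- Otherwise $t-2\ge d-r-1\ge1$. The conditional law of $Y_r$ fixes the announced entries and leaves the rest uniform. Both the positions and the values of the announced entries can be read from $Y_{r+1}$.

Since $Y_{d-1}$ is uniform in every world, Lemma 5 applies.

Now choose $x$ uniformly. The first-stage purchase is independent of $x$. We may help the algorithm by announcing $x$ in stage 2 and showing it all signals. At any time, a letter not yet announced is uniform and independent of everything the algorithm knows. Let $C$ be its expected cost.

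Call a purchase of the edge into $wa$ *lucky* if $z(w)$ has not yet been announced and $a=z(w)$. Every purchase costs at least $\sigma^{-d}$, and is lucky with conditional probability at most $1/n$. So a lucky purchase occurs with probability at most $\sigma^dC/n=C/\sigma$.

Call a purchase of an edge of depth $i$ *late* if it is made after stage $i$. It costs at least $\sigma$, so a late purchase also occurs with probability at most $C/\sigma$.

The final network contains a path to a favored leaf. Let $wa$ be the first favored word on this path, and let $i$ be its length. Then $w$ is the root or is not favored, so $z(w)$ is announced in stage $i+1$. The purchase of the edge into $wa$ was therefore lucky or late. Hence $1\le2C/\sigma$, and in some world the algorithm pays at least $\sigma/2$. ∎

### 4.2 Hypergraph Vertex Cover

The client above can be served in very many ways. We now give each client only $d+1$ options. The vertices are $u$, of cost 1, and the triples $(j,q,v)$ with $j\in[d]$, $q\in[\sigma^d]$ and $v\in[\sigma]$. The vertex $(j,q,v)$ costs $\sigma^{-j}$.

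Let $\theta=\rho^{-2}$, so that $\theta^d=1/\sigma$. A subset of $[\sigma]$ is *$\theta$-random* if it contains each number independently with probability $\theta$. Figure 4 gives the process.

> 1. *(Random choices.)* The following are independent: a coin that succeeds with probability $\rho/\sigma$; and, for each $j\in[d]$, a uniform $q_j\in[\sigma^d]$, a uniform permutation $\varphi_j$ of $[\sigma]$, and $\theta$-random sets $H_j$ and $C_j$.
> 2. *(Marks.)* Let $M_0=\emptyset$ in the cheap world and $M_0=[\sigma]$ in the costly world. Put
> $$M_j=(M_{j-1}\cap C_j)\ \cup\ \{a\notin M_{j-1}:\varphi_j(a)\in H_j\}.$$
> 3. *(Signals.)* The coin is announced in stage 2, the pair $(q_j,H_j)$ in stage $j+1$, and the pair $(\varphi_j,M_j)$ in stage $j+2$.
> 4. *(Demand.)* If the coin fails, $S=\emptyset$. Otherwise $S$ has, for each $a\in M_d$, the hyperedge $E_a=\{u\}\cup\{(j,q_j,\varphi_j(a)):j\in[d]\}$.

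**Fig. 4.** The process for Hypergraph Vertex Cover

*Proof (of Theorem 3).* We verify the hypotheses of Lemma 2.

*The forecasts agree.* Let $W$ consist of the coin and all the $q_j$ and $\varphi_j$. Since $\varphi_j$ is a bijection, $M_j$ is $\theta$-random even when conditioned on $W$ and on all $(H_i,M_i)$ with $i<j$. Put
$$Y_r=(W,\ M_{d-r},\ H_{d-r+1},M_{d-r+1},\ \dots,\ H_d,M_d).$$
Then $Y_{d-1}$ has the same law in both worlds. Let $r\le d-2$ and consider stage $j+1<k$.

- If $j<d-r$, the conditional law of $Y_r$ depends only on the announced part of $W$.
- If $j\ge d-r$, it depends only on the announced part of $Y_r$ and on $(M_{j-1},H_j)$. All of these are part of $Y_{r+1}$.

By Lemma 5, $f^d_1$ is the same in both worlds.

*The cheap world.* If the coin succeeds, buy in stage $j+1$ all vertices $(j,q_j,v)$ with $v\in H_j$. For $a\in M_d$, the first $j$ with $a\in M_j$ has $\varphi_j(a)\in H_j$, so $E_a$ is covered. Each vertex is bought at price 1. Hence $\mathsf{OPT}\le(\rho/\sigma)\cdot d\theta\sigma=d/\rho$.

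*The costly world.* Let $\mathcal E$ be the event that the coin succeeds and $C_1\cap\dots\cap C_d\ne\emptyset$. Then
$$\Pr[\mathcal E]=\frac\rho\sigma\Big(1-(1-1/\sigma)^\sigma\Big)\ge\frac{\rho}{2\sigma}.$$
On $\mathcal E$, let $a^*$ be the least member of the intersection, so that $E_{a^*}\in S$. We claim that for every vertex $e$ and stage $t$ with $(e,t)\neq(u,1)$,
$$\sigma\cdot\Pr[\mathcal E,\ e\in E_{a^*}\mid h_t]\le\Lambda_tc_e.\tag{1}$$

For $e=u$ the right side is at least $\sigma$. Let $e=(j,q,v)$. If $t\ge j+2$, the right side is again at least $\sigma$. If $t\le j+1$, then $\varphi_j$ is independent of $(h_t,\mathcal E,a^*)$, so the left side is at most 1. This settles $t=j+1$. If $t\le j$, then $q_j$ is also unknown, and the left side is at most $\sigma^{-d}\le c_e$.

Take a policy that does not buy $u$ in stage 1. Sum (1) over its purchases and take expectations. On $\mathcal E$ the policy covers $E_{a^*}$, so its cost is at least $\sigma\Pr[\mathcal E]\ge\rho/2$.

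Lemma 2 with $a=d/\rho$ and $b=\rho/2$ completes the proof. ∎

## 5 Steiner Tree from Forecasts of Low Order

We prove Theorem 4 in two steps. First we decide approximately when a single element should be bought. Then we build a tree from such decisions about balls in the graph.

### 5.1 A single element

Fix a vertex set $B$, and imagine an element of cost 1 that is needed if $S$ meets $B$. Stopping in stage $t<k$ costs $Z_t=\Lambda_t$, and stopping in stage $k$ costs $Z_k=\Lambda\cdot\mathbf 1[S\cap B\ne\emptyset]$. The optimal cost-to-go is
$$V_k(B)=Z_k,\qquad V_t(B)=\min\{\Lambda_t,\ \mathbf E[V_{t+1}(B)\mid h_t]\}.$$
It is monotone in $B$. We write $V(h)$ and $Z(h)$ for the values at a history $h$. A non-final history is *tight* if $V(h)=Z(h)$.

**Definition 3 (Tests).** *A* $g$-test of order $r$ *is a set $A$ of non-final histories such that $A$ contains all tight histories, $V\ge Z/g$ on $A$, and membership in $A$ depends only on the stage and the forecast of order $r$.*

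Let $p=\Pr[S\cap B\ne\emptyset\mid h_t]$. Since $\Lambda_tp\le V_t\le\Lambda p$, the histories with $\Lambda p\ge\Lambda_t$ form a $\Lambda$-test of order 1.

**Lemma 6.** *Let $K\ge1$. If there is a $K^2$-test of order $r$, then there is a $K$-test of order $r+\lceil\log k\rceil+2$.*

*Proof.* We use the following comparison. Start a stopping rule just after a history $h$ that is not tight. Suppose that it stops only where $Z\le\gamma V$. Suppose also that whenever it passes a tight history $h'$, its expected cost from there is at most $\gamma Z(h')$. Then its expected cost is at most $\gamma V(h)$. Indeed, run the process until the rule stops or a tight history occurs. Up to that time $V$ is a martingale, and at that time the rule's conditional expected cost is at most $\gamma V$.

Let $A$ be the given test. We grow a set $P\subseteq A$, initially empty, in rounds $\ell=0,\dots,\lceil\log k\rceil$. In round $\ell$, divide the non-final stages into aligned blocks of length $2^\ell$. Let $C_\ell(h)$ be the expected cost of stopping at the first history after $h$ that is final, or is in $P$, or is in $A$ and beyond the block of $h$. The round adds to $P$, all at once, every $h\in A\setminus P$ with $C_\ell(h)>KZ(h)$.

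We show that after the round, with $C_\ell$ recomputed for the new $P$,
$$V\ge Z/K\ \text{ on }P,\qquad C_\ell\le KZ\ \text{ on }A\setminus P.\tag{2}$$

At the start of a round $\ell\ge1$ we have $C_\ell\le K^2Z$ on $A\setminus P$. For $h$ in the second half of a block, $C_\ell(h)=C_{\ell-1}(h)$. For $h$ in the first half, the new rule differs from the old one only by continuing from histories of $A\setminus P$ in the second half. By (2) for the previous round, this multiplies the cost by at most $K$.

The rule stops only in $A$ or in the final stage. Any tight history that it passes lies in $A\setminus P$ and in the same block, and for $\ell=0$ it passes none. So the comparison gives $C_\ell(h)\le K^2V(h)$ for every $h$ that is not tight. Thus every added history has $V\ge Z/K$, whether or not it is tight. We add only histories at which stopping is cheaper than continuing, so $C_\ell$ does not increase. This proves (2).

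After the last round there is one block, and the rule stops only in $P$ or in the final stage. Write $C$ for its cost. By (2) and the comparison, $C(h)\le KV(h)$ if $h$ is not tight. If $h=h_t$ is tight, then $C(h)\ge\mathbf E[V_{t+1}\mid h]\ge Z(h)$. Hence $\{h:C(h)\ge Z(h)\}$ is a $K$-test. Each round raises the order by one, and so does the final computation of $C$. ∎

Applying Lemma 6 repeatedly, $\lceil\log\log\Lambda\rceil$ times, gives for every $B$ a 2-test of the order stated in Theorem 4.

### 5.2 The algorithm and its analysis

We may assume that the graph is connected and has positive edge lengths. Call $B$ *active* at a non-final history if that history is in the 2-test for $B$. In the final stage, call $B$ active if it meets $S$. In both cases an active set has $V_t(B)\ge\Lambda_t/2$. Let $T_0$ consist of the root, and let $B(x,r)$ be the closed ball of vertices around $x$.

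> 1. *(Radii.)* For each vertex $x$, let $r(x)$ be the least $r$ for which $B(x,r)$ is active, or $\infty$ if there is none.
> 2. *(Select.)* Scan the vertices by nondecreasing $r(x)$. Select $x$ if its distance from $T_{t-1}$ and from all vertices selected so far exceeds $4r(x)$. Let $X_t$ be the selected set, and put $T_t=T_{t-1}\cup X_t$.
> 3. *(Connect.)* Buy a minimum spanning tree of $T_t$ in the shortest-path metric, with $T_{t-1}$ contracted.

**Fig. 5.** The algorithm in stage $t$

In the final stage every terminal has radius zero, so the solution is feasible. We show that each stage costs $O(\mathsf{OPT})$ in expectation, by two moat packings.

View the edges as line segments. For a point $p$ on an edge, let $B_s(p)$ be the set of vertices at distance less than $\mathrm{dist}(p,T_s)/9$ from $p$.

**Lemma 7.** *Fix a stage $t$. Let $\lambda(p)\ge0$ be a function of $p$ and $h_k$ such that*
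$$\mathbf E[\lambda(p)\mid h_s]\le\Lambda_s\ \text{ for }s\ge t,\qquad \mathbf E[\lambda(p)\mid h_t]\le V_t(B_{t-1}(p)).$$
*Then $\mathbf E\int_{F^*}\lambda\le\mathsf{OPT}$, where $F^*$ is the final network of an optimal policy.*

*Proof.* For $s<k$, the history $h_s$ is not tight for $B_s(p)$. Suppose it were. Put $R=\mathrm{dist}(p,T_s)/9$, and take any $y\in B_s(p)$; this set is nonempty because its value is positive. Some ball around $y$ of radius less than $2R$ contains $B_s(p)$, and is therefore active. Step 2 then gives $\mathrm{dist}(y,T_s)<8R$. So $\mathrm{dist}(p,T_s)<9R$, a contradiction.

Since $B_{s+1}(p)\subseteq B_s(p)$, it follows that
$$V_s(B_s(p))=\mathbf E[V_{s+1}(B_s(p))\mid h_s]\ge\mathbf E[V_{s+1}(B_{s+1}(p))\mid h_s].$$
Iterating, for $s<t$ we get
$$\mathbf E[\lambda(p)\mid h_s]\le\mathbf E[V_t(B_{t-1}(p))\mid h_s]\le V_s(B_s(p))\le\Lambda_s.$$
So $\mathbf E[\lambda(p)\mid h_s]\le\Lambda_s$ in all stages. Integrate over the edges that the optimal policy buys in stage $s$, take expectations, and sum over $s$. ∎

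*Proof (of Theorem 4).* Fix $t$. For $x\in X_t$, define
$$\psi_x=\frac{\Lambda_t}2\prod_{s=t}^{k-1}\frac{V_{s+1}}{\mathbf E[V_{s+1}\mid h_s]},$$
where $V$ refers to the ball $B(x,r(x))$ and $0/0=0$. Then $\mathbf E[\psi_x\mid h_t]=\Lambda_t/2$. By induction, $\mathbf E[\psi_x\mid h_s]\le V_s\le\Lambda_s$ for $s\ge t$. In particular, when $\psi_x>0$ the ball contains a terminal $y_x$.

By Step 2, distinct $x,x'\in X_t$ are more than $4\max\{r(x),r(x')\}$ apart, and $\mathrm{dist}(x,T_{t-1})>4r(x)$.

*Small moats.* Put
$$\lambda(p)=\sum_{x\in X_t}\psi_x\cdot\mathbf 1[\mathrm{dist}(p,y_x)<r(x)/4].$$
A point $p$ is within $5r(x)/4$ of at most one $x\in X_t$, so the first hypothesis of Lemma 7 holds. If the term of $x$ is positive, then $\mathrm{dist}(p,T_{t-1})>11r(x)/4$, and so $y_x\in B_{t-1}(p)$. Thus $\lambda(p)$ vanishes unless $S$ meets $B_{t-1}(p)$. Backward induction now gives $\mathbf E[\lambda(p)\mid h_s]\le V_s(B_{t-1}(p))$ for $s\ge t$, which includes the second hypothesis.

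The network $F^*$ has length at least $r(x)/4$ within distance $r(x)/4$ of $y_x$. Hence Lemma 7 yields
$$\Lambda_t\,\mathbf E\sum_{x\in X_t}r(x)\le8\,\mathsf{OPT}.\tag{3}$$

*Large moats.* For $\delta>0$, form a graph on $X_t$ and one extra node $*$. Join $x$ to $x'$ if $\mathrm{dist}(x,x')\le\delta$, and join $x$ to $*$ if $\mathrm{dist}(x,T_{t-1})\le8\delta$. Let $N(\delta)$ count the components without $*$. By Kruskal's algorithm, the tree of Step 3 has length at most $8\int_0^\infty N(\delta)\,d\delta$.

Call such a component *good* if all its members have $r(x)\le\delta/4$, and let $N'(\delta)$ count the good components. Any other component without $*$ is a single vertex. Therefore
$$\int N\le\int N'+4\sum_{x\in X_t}r(x).\tag{4}$$

For a point $p$, let $\delta(p)=2\,\mathrm{dist}(p,X_t)$. The members of $X_t$ nearest to $p$ lie in one component $C$ at scale $\delta(p)$. If $C$ is good, put $\lambda(p)=\psi_{x(C)}$, where $x(C)$ is its first member. Otherwise, or if $X_t$ is empty, put $\lambda(p)=0$.

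The first hypothesis of Lemma 7 is clear. For the second, suppose $C$ is good, and let $x\in C$ be nearest to $p$. The active ball of $x$ lies within $3\delta(p)/4$ of $p$, while $\mathrm{dist}(p,T_{t-1})>15\delta(p)/2$. So this ball is contained in $B_{t-1}(p)$, and
$$V_t(B_{t-1}(p))\ge\Lambda_t/2=\mathbf E[\lambda(p)\mid h_t].$$

Now let $C$ be good at scale $\delta$, with $\psi_{x(C)}>0$. The path in $F^*$ from $y_{x(C)}$ to the root passes a point $p$ at distance exactly $\delta/2$ from $C$. All of $X_t\setminus C$ is farther from $p$, so $\delta(p)=\delta$ and $\lambda(p)=\psi_{x(C)}$. Different components give different points. Since $\delta(\cdot)$ is 2-Lipschitz,
$$\int_{F^*}\lambda\ \ge\ \frac12\int_0^\infty\sum_{C\text{ good at }\delta}\psi_{x(C)}\,d\delta .$$
Lemma 7 gives $\Lambda_t\,\mathbf E\int N'\le4\,\mathsf{OPT}$.

With (3) and (4), the expected cost of stage $t$ is at most $8(4+32)\,\mathsf{OPT}$. The ratio is therefore at most $288k$. ∎

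## 6 Concluding Remarks

Among samplers in the sense of Definition 1, no branching level of the algorithm of [9] can be removed without making the ratio depend polynomially on the inflation. Two gaps remain in our bounds. For branching depth $d$, the exponent of $\Lambda$ lies between $1/(2d+2)$ and $1/(d+1)$. For algorithms of order $d$ and hyperedges of size $d+1$, it lies between $1/(2d(d+1))$ and $1/(d+1)$.

We also do not know whether the cost shares of [9] alone imply a result like Theorem 4. Does every problem with a constant-factor approximation with respect to cross-monotone, 1-c-strict cost shares admit a ratio polynomial in $k$ from forecasts of order polylogarithmic in $k$ and $\log\Lambda$?

## References

1. D. Aldous. Weak convergence and the general theory of processes. Manuscript, 1981.
2. D. Bartl, M. Beiglböck, and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245, 2021.
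3. P. Bonnier, C. Liu, and H. Oberhauser. Adapted topologies and higher rank signatures. arXiv:2005.08897, 2020.
4. J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. arXiv:1712.06996, 2017.
5. Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
6. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37(1):66–84, 2000.
7. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2):296–317, 1995.
8. A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. In *Proceedings of the 36th STOC*, pages 417–426, 2004.
9. A. Gupta, M. Pál, R. Ravi, and A. Sinha. What about Wednesday? Approximation algorithms for multistage stochastic optimization. In *Proceedings of APPROX*, 2005.
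10. A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. In *Proceedings of the 16th SODA*, pages 933–942, 2005.
11. D. N. Hoover and H. J. Keisler. Adapted probability distributions. *Trans. Amer. Math. Soc.*, 286:159–201, 1984.
12. R. R. Mettu and C. G. Plaxton. The online median problem. In *Proceedings of the 41st FOCS*, pages 339–348, 2000.
13. C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multi-stage stochastic optimization. In *Proceedings of the 46th FOCS*, 2005.
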